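\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof, by backpropagation, of the Wishart mixture\\
representation of Bayesian deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassetti, Gherardi, Ingrosso, Pastore and Rotondo showed that the output prior
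of a finite-width deep linear network is a Gaussian mixture driven by one
low-dimensional Wishart matrix per hidden layer. They treat fully-connected and
convolutional networks by two separate Fourier computations. We obtain both
statements from one induction of a few lines: when the readout is propagated
backwards, the Wishart matrices appear directly as Gram matrices. The proof
uses no Laplace transform, determinant, density or change of variables, and it
needs no lower bound on the widths. We also give short derivations of the
formula for the posterior predictive and of the large deviation principles in
the same work.
\end{abstract}

\section{Introduction}

Linear networks with Gaussian weights are among the few deep models in which
Bayesian inference can be described exactly at finite width. The main result of
\citet[Propositions 1 and 5]{BGIPR} expresses their output prior as a mixture
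of Gaussians over independent Wishart matrices. The size of these matrices is
the number of outputs for a fully-connected network, and the number of pixels
for a convolutional one. It depends neither on the widths nor on the number of
training points.

The original proofs follow the pre-activations of the training points. The Gram
matrices of these are indexed by the data, so at each layer a computation is
needed to exchange them for matrices indexed by outputs or pixels. Here we
follow the readout instead, moving it backwards through the layers. Its Gram
matrix has the right size from the start, and no exchange is needed.

\subsection{Informal statement of the results}

\emph{Take-home message 1: the Wishart recursion is backpropagation.}

Given the later layers, the channels of the back-propagated readout are
i.i.d.\ Gaussian vectors. Their Gram matrix is therefore conditionally Wishart,
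and it fixes their covariance one layer earlier. This proves the convolutional
representation (\textbf{Proposition~\ref{prop:C}}).

\medskip
\noindent\emph{Take-home message 2: outputs can be treated as pixels.}

A fully-connected network with $D$ outputs is a single-output convolutional
network with $D$ pixels and a mask of size one, evaluated at rank-one inputs.
Its representation (\textbf{Proposition~\ref{prop:FC}}) follows by
substitution.

\medskip
\noindent\emph{Take-home message 3: the posterior and its asymptotics are also
elementary.}

The predictive law follows from one Gaussian conditioning
(\textbf{Proposition~\ref{prop:post}}). The large deviation principles follow
from two bounds on an exponential integral
(\textbf{Proposition~\ref{prop:LDP}}).

\subsection{Related work}

Apart from the weaker hypotheses, the four propositions below are due to
\citet{BGIPR}; our contribution is their proof. \citet{BLR} apply the
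fully-connected representation to the joint limit of large depth and width, and
give its posterior without a rank condition on the data. \citet{Aitchison}
describes the forward kernels of linear networks as a Wishart chain.
\citet{EWA} start from this chain and the characteristic function, trace the
dimensional reduction to the stability of Wishart laws under congruence, and
build on this an approximate theory of non-linear networks. \citet{BDL} prove
large deviations for the forward kernels of non-linear convolutional networks.

Several ideas used here have precedents. For fully-connected networks,
\citet{ZP} condition on all layers but the first and write the prior and the
predictive as mixtures over a $D\times D$ scale matrix, which they identify as
Wishart when there is one hidden layer. Reducing a product of rotationally
invariant matrices one factor at a time is classical \citep{Newman}.
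\citet{IK} use block QR decompositions to replace rectangular factors by square
ones, and for Gaussian factors this is essentially the fully-connected
representation. For a mask of size one, our induction step is the Gram-matrix
form of that reduction, and we claim no novelty for it.

\citet{LS} integrate out the weights starting from the readout, in the
proportional limit. \citet{Xiao} give a deterministic recursion for the
covariance of back-propagated signals in the mean-field theory of convolutional
networks. Back-propagated readouts, with a self-consistent Wishart law for
their covariance, also occur in a recent mean-field theory of recurrent
networks \citep{RNN}. What we add is that the backward pass proves the exact
convolutional representation, and that the latter contains the fully-connected
one.

\section{Problem setting}

The training set is $\{\bx^\mu,\by^\mu\}_{\mu=1}^P$ and the network has
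$L\geq1$ hidden layers. We write $\langle A,B\rangle=\tr(A^\top B)$, use $\eqd$
for equality in law, and denote by $\CS_n^+$ the cone of positive definite
$n\times n$ matrices. A random matrix is \emph{standard} if its entries are
i.i.d.\ $\CN(0,1)$.

\subsection{Fully-connected deep linear networks (FC-DLNs)}

Let $X=[\bx^1,\dots,\bx^P]\in\RE^{N_0\times P}$ and
$W^{(\ell)}\in\RE^{N_{\ell+1}\times N_\ell}$, with $N_{L+1}=D$. The outputs
are the columns of
\begin{equation}\label{eq:FC}
S=[S^\mu_d]_{d,\mu}
=\frac{W^{(L)}}{\sqrt{N_L}}\cdots\frac{W^{(0)}}{\sqrt{N_0}}\,X ,
\end{equation}
and $\bS_{1:P}\in\RE^{DP}$ lists these columns one after the other.

\subsection{Convolutional deep linear networks (C-DLNs)}

An input is a matrix $\bx\in\RE^{C_0\times n}$, with one row per channel and
one column per pixel. For $|m|\leq\lfloor M/2\rfloor$, where $M$ is the mask
size, let $T_m$ be the cyclic shift $(T_m)_{ij}=\delta_{j,\,i+m\bmod n}$ and
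let $W_m^{(\ell-1)}\in\RE^{C_\ell\times C_{\ell-1}}$. Starting from $H_0=\bx$,
the pre-activations $H_1,\dots,H_L$ and the output are
\begin{equation}\label{eq:C}
H_\ell=\frac{1}{\sqrt{MC_{\ell-1}}}\sum_m W_m^{(\ell-1)}H_{\ell-1}T_m^\top,
\qquad
f(\bx)=\frac{\langle W^{(L)},H_L\rangle}{\sqrt{nC_L}},
\end{equation}
with readout $W^{(L)}\in\RE^{C_L\times n}$. This is the model of \citet{BGIPR}
in matrix form; their $N_0$ is our $n$. For this architecture $D=1$ and
$\bS_{1:P}=(f(\bx^1),\dots,f(\bx^P))^\top$.

\subsection{Bayesian setting}

Under the prior all weights are independent, and those with superscript
$(\ell)$ have law $\CN(0,\lambda_\ell^{-1})$. Put
$\lambda^*=\lambda_0\cdots\lambda_L$. The likelihood $\CL(\by|\bs)$ of the
stacked labels $\by\in\RE^{DP}$, given $\bS_{1:P}=\bs$, is the density of
$\CN(\bs,\beta^{-1}I)$, with $\beta>0$. The posterior is the prior reweighted
by $\CL(\by|\bS_{1:P})$. The posterior predictive is the posterior law of the
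output $\bS^0$ at a further input $\bx^0$.

\section{Results}

All proofs are in Appendix~\ref{app}.

\subsection{Wishart mixture representation of the output prior}

A random matrix has the Wishart law $\mathcal W_n(I/C,C)$ if it is distributed
as $G^\top G/C$, with $G$ a standard $C\times n$ matrix. This makes sense for
every $C\geq1$. For $Q=(Q_1,\dots,Q_L)$, the two mixing measures are
\[
\CQ_{L,N}=\bigotimes_{\ell=1}^L\mathcal W_D(I/N_\ell,N_\ell),
\qquad
\CQ_{L,C}=\bigotimes_{\ell=1}^L\mathcal W_n(I/C_\ell,C_\ell).
\]

\begin{proposition}\label{prop:FC}
{\bf (prior of FC-DLNs of any width)}
Let $U_1,\dots,U_L$ be independent random $D\times D$ matrices with
$Q_\ell=U_\ell^\top U_\ell\sim\mathcal W_D(I/N_\ell,N_\ell)$, and let $Z$ be a
standard $D\times N_0$ matrix independent of them. Then
\begin{equation}\label{eq:FCrep}
S\eqd\frac{U_L^\top\cdots U_1^\top Z X}{\sqrt{N_0\lambda^*}} .
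\end{equation}
In particular, for any measurable choice of square roots
$U_\ell=U_\ell(Q_\ell)$ and any $\bar\bs\in\RE^{DP}$,
\[
\E\big[e^{i\bar\bs^\top\bS_{1:P}}\big]
=\int e^{-\frac12\bar\bs^\top\CK_{\rm FC}(Q)\bar\bs}\,\CQ_{L,N}(dQ),
\qquad
\CK_{\rm FC}(Q)=\frac{X^\top X}{N_0\lambda^*}\otimes
\big[(U_1\cdots U_L)^\top U_1\cdots U_L\big].
\]
\end{proposition}

For the convolutional case, put $\Psi(V)=M^{-1}\sum_mT_m^\top VT_m$. Let
$Q\sim\CQ_{L,C}$, set $U^*_{L+1}=I$, and define, for $\ell=L,\dots,1$,
\begin{equation}\label{eq:rec}
Q^*_\ell=\Psi\big(U_{\ell+1}^{*\top}Q_\ell\,U^*_{\ell+1}\big),
\qquad
U_\ell^{*\top}U^*_\ell=Q^*_\ell .
\end{equation}
The random $n\times n$ square roots may be chosen freely, provided that each
$U^*_{\ell+1}$ is independent of $Q_\ell$. This holds whenever each $U^*_\ell$
is a measurable function of $Q_\ell,\dots,Q_L$, for instance the symmetric root
of $Q^*_\ell$. Such a choice is understood in all integrals over $Q$, and
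$Q_1^*$ is then the matrix called $\mathcal T(Q_1,\dots,Q_L)$ by \citet{BGIPR}.

\begin{proposition}\label{prop:C}
{\bf (prior of C-DLNs with any number of channels)}
Let $Z_0$ be a standard $C_0\times n$ matrix, independent of $Q$ and of the
square roots. Then, as random functions of $\bx$,
\begin{equation}\label{eq:Crep}
f(\bx)\eqd\frac{\langle Z_0U_1^*,\bx\rangle}{\sqrt{nC_0\lambda^*}} .
\end{equation}
In particular, for any $\bar\bs\in\RE^P$,
\begin{equation}\label{eq:Cchar}
\E\big[e^{i\bar\bs^\top\bS_{1:P}}\big]
=\int e^{-\frac12\bar\bs^\top\CK_{\rm C}(Q)\bar\bs}\,\CQ_{L,C}(dQ),
\qquad
\CK_{\rm C}(Q)_{\mu\nu}
=\frac{\tr(\bx^\mu Q_1^*\,\bx^{\nu\top})}{nC_0\lambda^*}.
\end{equation}
\end{proposition}

\begin{remark}
\citet{BGIPR} assume $N_\ell>D$ and $C_\ell>n$ for $\ell=1,\dots,L$. Their
statement of $\CK_{\rm C}$ also lacks the factor $1/n$. This is a misprint: the
factor is present in their proof, and for $L=M=C_0=\lambda^*=1$ one reads
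$\E[f(\bx)^2]=\|\bx\|^2/n$ directly from \eqref{eq:C}.
\end{remark}

\begin{remark}
The proof of Proposition~\ref{prop:C} uses no property of the $T_m$. It applies
unchanged if layer $\ell$ has its own finite family of deterministic
$n_\ell\times n_{\ell-1}$ matrices, and hence its own map $\Psi$. Then $Q_\ell$
has size $n_\ell$, $Q^*_\ell$ has size $n_{\ell-1}$, and $n_L$ replaces $n$ in
the normalization. This covers strides, zero padding, average pooling and
images of any dimension.
\end{remark}

\subsection{Posterior predictive under a Gaussian likelihood}

Consider either \eqref{eq:FC} or \eqref{eq:C}. Write $\CQ$ for its mixing
measure and $n$ for the size of the $Q_\ell$, so that $n=D$ for an FC-DLN. By
the widths we mean $N_1,\dots,N_L$ or $C_1,\dots,C_L$. Let $\Sigma(Q)$ be the
kernel $\CK_{\rm FC}$ or $\CK_{\rm C}$ of the inputs $\bx^0,\dots,\bx^P$, with
test block $\Sigma_{00}$, training block $\Sigma_{11}$ and cross block
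$\Sigma_{01}$. Set
\[
\Gamma=\Sigma_{11}+\beta^{-1}I,\qquad
\Phi^\circ(Q)=\by^\top\Gamma^{-1}\by,\qquad
R(Q)=\log\det(I+\beta\Sigma_{11}).
\]

\begin{proposition}\label{prop:post}
The posterior predictive is the mixture
\[
\int\CN\big(\Sigma_{01}\Gamma^{-1}\by,\;
\Sigma_{00}-\Sigma_{01}\Gamma^{-1}\Sigma_{01}^\top\big)\,\CQ(dQ|\by),
\qquad
\CQ(dQ|\by)\propto e^{-\frac12(\Phi^\circ(Q)+R(Q))}\,\CQ(dQ).
\]
If all widths exceed $n$ and $\bx^0\neq0$, almost every Gaussian in the mixture
is non-degenerate, so the formula also holds for densities.
\end{proposition}

The condition $\bx^0\neq0$ replaces the linear independence of
$\bx^0,\dots,\bx^P$ used by \citet[Propositions 6 and 7]{BGIPR}.

\subsection{Large deviations in the lazy and feature learning regimes}

Let all widths equal $N>n$, write $\CQ_N$ for $\CQ$, and use Cholesky square
roots. The mean-field parametrization replaces $(\bs,\beta)$ by
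$(\bs/\sqrt N,N\beta)$ in the likelihood. Up to a constant factor, this is the
same as replacing $\by$ by $\sqrt N\by$. The mean-field posterior mixing
measure is therefore
\[
\CQ_N^\circ(dQ|\by)\propto e^{-\frac N2\Phi^\circ(Q)-\frac12R(Q)}\,\CQ_N(dQ).
\]

\begin{proposition}\label{prop:LDP}
Let $J(Q)=\frac12\sum_{\ell=1}^L(\tr Q_\ell-\log\det Q_\ell)$, and let
$N\to\infty$ with everything else fixed. Both $\CQ_N$ and $\CQ_N(\cdot|\by)$
satisfy a large deviation principle on $(\CS_n^+)^L$, with speed $N$ and rate
function $J-nL/2$. The measures $\CQ_N^\circ(\cdot|\by)$ satisfy one with rate
function $J+\frac12\Phi^\circ-\inf(J+\frac12\Phi^\circ)$.
\end{proposition}

This recovers \citet[Propositions 8 and 10]{BGIPR}, for both architectures.

\section{Discussion and conclusions}

\subsection{Comparison with earlier derivations}

For FC-DLNs, \citet{BGIPR} write the characteristic function by means of matrix
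normal identities. At each layer they apply the Laplace transform of the
Wishart law and absorb a square root into the Fourier variable. For C-DLNs they
give a second proof. It integrates a Gaussian field with an $nP\times nP$
covariance, shrinks the resulting determinant to size $n$ by a spectral lemma,
recognizes a Wishart Laplace transform, and changes variables to decouple the
next layer. The viewpoint of \citet{EWA} also passes through the Fourier
variable and the data-indexed kernels. The reduction of \citet{IK} avoids both,
but it concerns plain matrix products, whereas a convolutional layer is a sum
of products. It also uses a QR decomposition and a Jacobian for each factor.

None of these steps occurs in Appendix~\ref{app:C}. Its only probabilistic
input is that linear combinations of independent Gaussian variables are
Gaussian, and the training set enters only after the induction is over.

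The other two results shorten for more routine reasons. Conditioning on the
noisy labels removes the block matrix inversions from the posterior. Laplace's
method, applied to the Wishart density, replaces Cram\'er's theorem, a matrix
Legendre transform and a variant of Varadhan's lemma.

\subsection{From integration variables to functions of the weights}

The proof shows which feature of the network renormalizes the kernel. With the
back-propagated readouts $B_\ell$ of \eqref{eq:back}, put
$V=\Psi(B_1^\top B_1/C_1)$. Then $V\eqd Q_1^*$, and given $V$ the rows of $B_0$
are i.i.d.\ $\CN(0,V)$. So $(V,B_0)\eqd(Q_1^*,Z_0U_1^*)$. Since the likelihood
depends on the weights only through $B_0$, the law of $Q_1^*$ under
$\CQ(\cdot|\by)$ is the posterior law of $V$. It can thus be measured on
posterior samples of the weights.

Linearity is essential to the argument. With a non-linear activation, the
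back-propagated readout depends on the input and on the weights of the earlier
layers, and the independence used in the induction fails.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary facts}

Propositions~\ref{prop:FC} and~\ref{prop:C} use only the first of the following
facts.

\begin{itemize}
\item[(P1)] \emph{Linear images of standard matrices.}
Let $G_m$ be finitely many independent standard matrices with $C$ rows, and let
$A_m$ be deterministic matrices of compatible sizes. The rows of
$\sum_mG_mA_m$ are i.i.d.\ $\CN(0,\sum_mA_m^\top A_m)$. Indeed, row $a$
involves only the $a$-th rows of the $G_m$, and it is a sum of independent
centred Gaussian vectors with covariances $A_m^\top A_m$. If the family $(A_m)$
is random and independent of $(G_m)$, conditioning on it shows that \emph{the
law of $\sum_mG_mA_m$ is determined by $C$ and the law of
$\sum_mA_m^\top A_m$.}

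\item[(P2)] \emph{Gaussian conditioning} \citep[Chapter 3]{Eaton}.
If $(\xi,\eta)$ is centred Gaussian with covariance
$\left(\begin{smallmatrix}A&B\\B^\top&\Gamma\end{smallmatrix}\right)$ and
$\Gamma>0$, then the law of $\xi$ given $\eta=\by$ is
$\CN(B\Gamma^{-1}\by,A-B\Gamma^{-1}B^\top)$.

\item[(P3)] \emph{Wishart density} \citep[Chapter 8]{Eaton}.
For $N>n$, the law $\mathcal W_n(I/N,N)$ is carried by $\CS_n^+$, with density
proportional to $(\det V)^{(N-n-1)/2}e^{-N\tr V/2}$.
\end{itemize}

\subsection{Proof for the prior of the C-DLN}\label{app:C}

\begin{proof}[Proof of Proposition~\ref{prop:C}]
The output is linear in the weights of each layer, so by scaling we may take
all $\lambda_\ell=1$.

\smallskip
\noindent{\bf Step 1.} Propagate the readout backwards:
\begin{equation}\label{eq:back}
B_L=W^{(L)},\qquad
B_{\ell-1}=\frac{1}{\sqrt{MC_\ell}}\sum_mW_m^{(\ell-1)\top}B_\ell\,T_m
\in\RE^{C_{\ell-1}\times n}.
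\end{equation}
Since $\langle B,WHT^\top\rangle=\langle W^\top BT,H\rangle$, the number
$\langle B_\ell,H_\ell\rangle/\sqrt{C_\ell}$ does not depend on $\ell$. Hence
$f(\bx)=\langle B_0,\bx\rangle/\sqrt{nC_0}$ for every $\bx$.

\smallskip
\noindent{\bf Step 2.} Let $Z_\ell$ be a standard $C_\ell\times n$ matrix,
independent of $Q$ and of the square roots. We claim that
\[
B_\ell\eqd Z_\ell\,U^*_{\ell+1},\qquad \ell=L,\dots,0 .
\]
For $\ell=L$ both sides are standard. Assume the claim for some $\ell\geq1$. By
\eqref{eq:back}, $B_{\ell-1}=\sum_mG_mA_m$, where the
$G_m=W_m^{(\ell-1)\top}$ are independent standard matrices and the
$A_m=B_\ell T_m/\sqrt{MC_\ell}$ involve only weights of later layers. Moreover,
\[
\sum_mA_m^\top A_m
=\Psi\Big(\frac{B_\ell^\top B_\ell}{C_\ell}\Big)
\eqd\Psi\Big(U_{\ell+1}^{*\top}\,\frac{Z_\ell^\top Z_\ell}{C_\ell}\,
U^*_{\ell+1}\Big)
\eqd Q^*_\ell=U_\ell^{*\top}U^*_\ell ,
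\]
because $Z_\ell^\top Z_\ell/C_\ell$ and $Q_\ell$ have the same law and each is
independent of $U^*_{\ell+1}$. By (P1), $B_{\ell-1}\eqd Z_{\ell-1}U^*_\ell$.
This proves the claim, and its case $\ell=0$ gives \eqref{eq:Crep}.

Finally, given $U_1^*$, the variables
$\langle Z_0U_1^*,\bx^\mu\rangle=\langle Z_0,\bx^\mu U_1^{*\top}\rangle$ are
jointly centred Gaussian with covariances
$\tr(\bx^\mu Q_1^*\,\bx^{\nu\top})$, which is \eqref{eq:Cchar}.
\end{proof}

\subsection{Proof for the prior of the FC-DLN}

\begin{proof}[Proof of Proposition~\ref{prop:FC}]
In \eqref{eq:C} take $n=D$, $C_\ell=N_\ell$ and $M=1$, so that the only shift
is $T_0=I$. Use the hidden weights of \eqref{eq:FC} and the transpose of its
readout. If $e_1,\dots,e_D$ is the canonical basis of $\RE^D$, then
\[
S^\mu_d=f\big(\sqrt D\,\bx^\mu e_d^\top\big).
\]
Now $\Psi$ is the identity map, so $U^*_\ell=U_\ell\cdots U_L$ satisfies
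\eqref{eq:rec}, and $U^*_{\ell+1}$ is independent of $Q_\ell$. At the inputs
above, \eqref{eq:Crep} becomes \eqref{eq:FCrep} with $Z=Z_0^\top$. The kernel
in \eqref{eq:Cchar} has entries
$(X^\top X)_{\mu\nu}(Q_1^*)_{dd'}/(N_0\lambda^*)$, so it equals $\CK_{\rm FC}$.
\end{proof}

\subsection{Proofs for the posterior and the large deviations}

Since $T_0=I$, the map $\Psi$ preserves positive definiteness. Hence, for
$Q\in(\CS_n^+)^L$, all the $Q^*_\ell$ are positive definite. With Cholesky
roots they are also continuous functions of $Q$.

\begin{proof}[Proof of Proposition~\ref{prop:post}]
By Propositions~\ref{prop:FC} and~\ref{prop:C}, we may generate the prior by
drawing $Q\sim\CQ$ and then $(\bS^0,\bS_{1:P})\sim\CN(0,\Sigma(Q))$. Add
independent $\CN(0,\beta^{-1}I)$ noise to $\bS_{1:P}$ and call the result
$\eta$. Given $Q$, the pair $(\bS^0,\eta)$ is centred Gaussian with covariance
blocks $\Sigma_{00},\Sigma_{01},\Gamma$. So (P2) gives, for bounded continuous
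$g$,
\[
\E\big[g(\bS^0)\CL(\by|\bS_{1:P})\,\big|\,Q\big]
=\Big(\frac{\beta}{2\pi}\Big)^{\frac{DP}2}e^{-\frac12(\Phi^\circ+R)}
\int g\;d\CN\big(\Sigma_{01}\Gamma^{-1}\by,
\Sigma_{00}-\Sigma_{01}\Gamma^{-1}\Sigma_{01}^\top\big),
\]
where the prefactor is the $\CN(0,\Gamma)$ density at $\by$. Both sides are
continuous in $\by$, so this holds for every $\by$. Integrating over $Q$ and
dividing by the case $g=1$ gives the mixture.

If the widths exceed $n$ and $\bx^0\neq0$, then almost surely $Q_1^*>0$, by
(P3), and so $\Sigma_{00}>0$. Given $Q$, the variance of
$u^\top\bS^0+v^\top\eta$ is at least $\|v\|^2/\beta$, and it equals
$u^\top\Sigma_{00}u$ when $v=0$. The covariance of $(\bS^0,\eta)$ is therefore
positive definite, and so is its Schur complement
$\Sigma_{00}-\Sigma_{01}\Gamma^{-1}\Sigma_{01}^\top$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LDP}]
Put $\Omega=(\CS_n^+)^L$ and $k=n+1$, and let $\mu_N$ be any of the three
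sequences. By (P3), the probability measure $\mu_k$ has a positive density on
$\Omega$, and for $N\geq k$
\[
\mu_N(A)=\frac{\nu_N(A)}{\nu_N(\Omega)},\qquad
\nu_N(A)=\int_Ae^{-(N-k)F}\,d\mu_k .
\]
Here $F=J$ for the first two sequences and $F=J+\frac12\Phi^\circ$ for the
third. In each case $F$ is continuous and $F\geq J\geq J(I,\dots,I)=nL/2$,
because $t-\log t\geq1$ for $t>0$. For any Borel set $A$, any open set $O$ and
any $t>\inf_OF$,
\[
\nu_N(A)\leq e^{-(N-k)\inf_AF},
\qquad
\nu_N(O)\geq e^{-(N-k)t}\,\mu_k(O\cap\{F<t\}).
\]
The last factor is positive, since $O\cap\{F<t\}$ is open and non-empty.
Therefore
\[
\limsup_N\tfrac1N\log\nu_N(A)\leq-\inf_AF,
\qquad
\liminf_N\tfrac1N\log\nu_N(O)\geq-\inf_OF .
\]
Taking $A=O=\Omega$ gives $\frac1N\log\nu_N(\Omega)\to-\inf F$. Subtracting
this limit yields the upper and lower large deviation bounds for $\mu_N$, with
rate function $F-\inf F$.
\end{proof}

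\end{document}
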